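\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\LB}{\mathrm{LB}}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\Braw}{B^{\mathrm{raw}}}
\newcommand{\Zfit}{\mathcal Z^{\mathrm{fit}}}
\newcommand{\flb}{f^{\mathrm{lb}}}

\title{A Short Convergence Proof for Two-Level Data-Driven Branch-and-Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fasiku and Tang recently proved the global convergence of a \textit{two-level branch-and-bound} method for partially separable \textit{black-box} problems. We give a shorter, self-contained proof. It compares the node lower bounds with the limit of the incumbent values. One inequality shows that only finitely many bounds lie below any threshold smaller than this limit, and the convergence of both global bounds follows at once. The argument needs no nested sequence of regions, no monotonicity of the bounds, and no best-first selection. It proves the full theorem from a subset of the original assumptions.
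\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background}

Spatial branch-and-bound certifies a solution by bounding the objective from below on every part of the domain. When the objective is a black box, the bounds have to be fitted to samples, and both sampling and branching become expensive as the dimension grows. Fasiku and Tang~\cite{FT} reduce this cost by branching only on the variables shared between blocks of the objective. Their main result, \cite[Theorem~2]{FT}, states that the resulting method is globally convergent. The purpose of this paper is to simplify its proof.

\subsection{Problem Description}

Let $\mathcal X=S\times X_1\times\dots\times X_K$ be a product of compact boxes, with $S\subset\mathbb R^{d_s}$. The task is to find
\begin{equation}
f^\star=\min_{x\in\mathcal X}f(x),\qquad
f(x)=\sum_{k=1}^K f_k(s_k,x_k),\qquad x=(s,x_1,\dots,x_K),
\end{equation}
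where $f$ is continuous. Block $k$ depends on a subvector $s_k$ of the \textit{coupling variables} $s\in S$ and on its own \textit{private variables} $x_k\in X_k$.

\subsection{Relevant Literature}

The only earlier proof of the theorem that we know is the one in~\cite{FT}. It first shows that the sampled underestimators of Zhai and Boukouvala~\cite{ZB} become valid after a correction. Two further propositions carry validity through the elimination of the private variables and show that the local domains shrink. The two global bounds are then treated separately. For the lower bound, the proof follows the regions that determine it to arbitrary depth. For the upper bound, it follows a nested sequence of regions around a minimizer.

Nested sequences are also the basis of the general theory of Horst and Tuy~\cite[Chapter~IV]{HT}. Closer to our argument are proofs that use the uniform tightness of bounds on small boxes, an idea that we borrow. Moore and Ratschek~\cite{MR} and Balakrishnan, Boyd and Balemi~\cite{BBB} use it for best-first search, and Dym~\cite{Dym} for breadth-first search. Zhou et al.~\cite[Appendix~A.13]{GEAR} give a recent version in which a box with the smallest bound is always processed and bounds never decrease along a branch. These results do not apply as stated to the algorithm of~\cite{FT}, which prescribes no search order and in which a refitted bound can fall below that of the parent.

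Two other ideas used here are known. Counting the nodes whose bound lies below a threshold is familiar from the analysis of $A^*$~\cite{HNR} and of optimistic optimization~\cite{Munos}. That bounds need to be valid only where a minimizer lies is the principle of quasi branch-and-bound, due to Dym and Kovalsky~\cite{DK}.

\subsection{Summary of Contributions}

\textbf{1. One argument for both bounds.}
We take the threshold just below the limiting incumbent value and work directly with full-dimensional cells. A single inequality, \eqref{eq:key} below, then replaces the two limit arguments of~\cite{FT}, and the reduced models are not needed. The Taylor estimate in Lemma~\ref{lem:residual} is that of~\cite{FT}. We prove it in full and claim no novelty for it.

\textbf{2. Fewer assumptions.}
Neither the exhaustive-branching assumption \cite[Assumption~2]{FT} nor the second clause of \cite[Assumption~3]{FT} is invoked. The same proof gives finite termination when the model error is small but does not vanish.

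Section~\ref{sec:prelim} recalls the method, and Section~\ref{sec:theory} contains the proof. Section~\ref{sec:example} clarifies the consistency assumption by an example, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

All constructions in this section are those of \cite[Algorithm~2 and Formulation~2]{FT}.

\subsection{Two-Level Branch-and-Bound}

A node $q$ has a box $S^{(q)}\subseteq S$, a level $\nu$, and a stored lower bound, which we call its \textit{label}. Initially the incumbent value is $\UB^\star=\infty$, and the only active node is the root, with box $S$, level $1$ and label $-\infty$. Given $M_0,L_M\ge1$, $\gamma>1$ and $\epsilon\ge0$, an iteration consists of the following steps.

\begin{enumerate}
\item Select a node $q$ and remove it from the active list. Cut each edge of each $X_k$ into $M_\nu=\lceil M_0\gamma^{\lfloor(\nu-1)/L_M\rfloor}\rceil$ equal parts, which divides $X_k$ into boxes $X_{k,r}$.
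\item Compute the bounds $\LB^{(q)}$ and $\UB^{(q)}$ of Section~\ref{sec:bounds}. If $\UB^{(q)}<\UB^\star$, update the incumbent $x^\star$ and its value $\UB^\star=f(x^\star)$.
\item If $\LB^{(q)}\ge\UB^\star$, prune $q$. Otherwise \textit{branch}: bisect a longest edge of $S^{(q)}$ and activate both children with label $\LB^{(q)}$.
\item Let $\LB^\star$ be the least active label, with $\min\emptyset=+\infty$. Stop if $\UB^\star-\LB^\star\le\epsilon$. This includes the case of an empty list.
\end{enumerate}

\subsection{Data-Driven Convex Underestimation}

Fix $q$, $k$ and $r$, and let $Z=Z^{(q)}_{k,r}=S^{(q)}_k\times X_{k,r}$, where $S^{(q)}_k$ is the projection of $S^{(q)}$ onto the variables $s_k$. Distances and derivatives on $Z$ are taken after rescaling $Z$ to a unit box. The finite fitting set $\Zfit\subset Z$ is the product of a set of coupling samples and a private grid in $X_{k,r}$. Write $t(z)$ for the distance from $z$ to $\Zfit$, and $h=\max_{z\in Z}t(z)$ for the fill distance.

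A linear program yields a separable convex quadratic $m$ whose residual $e=f_k-m$ is nonnegative on $\Zfit$ and has the least possible sum there. Each $y\in\Zfit$ has a finite set $\mathcal N(y)\subset Z\setminus\{y\}$ of evaluated neighbors. Over all $y\in\Zfit$ and $w\in\mathcal N(y)$, let $d_{\mathcal N}$ be the largest distance $\|w-y\|$ and $\Braw$ the largest slope $|e(w)-e(y)|/\|w-y\|$. The directional quality $\kappa$ is the least constant such that
\begin{equation}\label{eq:kappa}
\|v\|\le\kappa\max_{w\in\mathcal N(y)}\frac{|v^\top(w-y)|}{\|w-y\|}
\qquad\text{for all vectors $v$ and all $y\in\Zfit$.}
\end{equation}
A model is accepted only on the event $\mathcal G=\{\kappa\le\Gamma_0,\ d_{\mathcal N}\le\Gamma_0h\}$, where $\Gamma_0\ge1$ is prescribed. In particular, $\kappa$ is finite. The corrected model is
\begin{equation}
\flb_{k,r}=m-(\rho\Braw+\omega)h,
\end{equation}
where $\rho\ge1$ and $\omega>0$ may depend on $q$, $k$ and $r$.

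\subsection{Lower and Upper Bounding}\label{sec:bounds}

A \textit{cell} of $q$ is a box $C=S^{(q)}\times X_{1,r_1}\times\dots\times X_{K,r_K}$. The node lower bound is
\begin{equation}\label{eq:lb}
\LB^{(q)}=\min_C\,\min_{x\in C}F_C(x),\qquad
F_C(x)=\sum_{k=1}^K\flb_{k,r_k}(s_k,x_k).
\end{equation}
This is \cite[Eq.~(29)]{FT} with the minimizations over the private variables written out. The upper bound $\UB^{(q)}$ is the least value of $f$ over the \textit{candidates}, which combine a sampled coupling point with one private grid point from each block. Every $X_{k,r}$ carries a grid, so every cell contains a candidate.

If the longest edge of $S^{(q)}$ has length $\ell$, each further bisection removes one of the at most $d_s$ edges longer than $\ell/2$, until none remains. Hence, in the original coordinates, every cell at level $\nu$ satisfies
\begin{equation}\label{eq:diam}
\operatorname{diam}C\le\max\bigl\{2^{-\lfloor(\nu-1)/d_s\rfloor},\,M_\nu^{-1}\bigr\}\operatorname{diam}\mathcal X.
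\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Validity Analysis of Lower Bounding}

\begin{assumption}[Local smoothness]\label{as:smooth}
On each local domain $Z^{(q)}_{k,r}$, the function $f_k$ has a Lipschitz gradient.
\end{assumption}

If $L$ is a Lipschitz constant for $\nabla f_k$ on $Z$, then $H=L+\|\nabla^2m\|_2$ is one for $\nabla e$. The \textit{deterministic validity condition} of~\cite{FT}, which presupposes Assumption~\ref{as:smooth}, is
\begin{equation}\label{eq:valid}
\rho\Braw+\omega\ \ge\ \Lambda:=\kappa\Bigl(\Braw+\frac H2d_{\mathcal N}\Bigr)+\frac H2h.
\end{equation}

\begin{lemma}[Residual bound]\label{lem:residual}
Under Assumption~\ref{as:smooth}, $e(z)\ge-\Lambda\,t(z)$ for all $z\in Z$. In particular, \eqref{eq:valid} implies $\flb_{k,r}\le f_k$ on $Z$.
\end{lemma}

\begin{proof}
Let $y$ be a fitting point nearest to $z$, and let $v=\nabla e(y)$. Taylor's inequality gives
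\[
|e(w)-e(y)-v^\top(w-y)|\le\tfrac H2\|w-y\|^2,\qquad w\in Z.
\]
Taking $w\in\mathcal N(y)$ and using \eqref{eq:kappa}, we get $\|v\|\le\kappa(\Braw+\frac H2d_{\mathcal N})$. Taking $w=z$ and using $e(y)\ge0$ and $t(z)\le h$, we get $-e(z)\le(\|v\|+\frac H2h)\,t(z)\le\Lambda\,t(z)\le\Lambda h$.
\end{proof}

The lemma also yields the finite-sample guarantee \cite[Theorem~1]{FT}. We record it for completeness, although the convergence proof does not use it. Fix $\omega$, the private grid and a constant $\bar H>0$ before sampling. Let $h_X$ be the fill distance of that grid, let $d$ be the dimension of $s_k$, and put $h_\omega=2\omega/[\bar H(\Gamma_0^2+1)]$.

\begin{theorem}[Probabilistic validity]\label{thm:prob}
Let Assumption~\ref{as:smooth} hold, with $\rho\ge\Gamma_0$ and $h_\omega>h_X$, and put $J=\bigl\lceil\sqrt{d/(h_\omega^2-h_X^2)}\,\bigr\rceil$. If the coupling samples include $N_s$ independent uniform points, then
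\[
\Pr\bigl(\mathcal G,\ H\le\bar H,\text{ and }\flb_{k,r}(z)>f_k(z)\text{ for some }z\in Z\bigr)
\le\min\bigl\{1,\,J^d(1-J^{-d})^{N_s}\bigr\}.
\]
\end{theorem}

The statement in~\cite{FT} treats $H$ as nonrandom and is the case $\bar H=H$. Appendix~\ref{app:prob} gives the proof.

\subsection{Convergence Analysis}

Denote the largest model error at node $q$ by
\[
\eta_q=\max_{k,r}\ \sup_{z\in Z^{(q)}_{k,r}}\bigl[f_k(z)-\flb_{k,r}(z)\bigr].
\]

\begin{assumption}[Node selection]\label{as:select}
In an infinite run, no node remains active with label equal to $\LB^\star$ at all sufficiently late iterations.
\end{assumption}

\begin{assumption}[Consistency]\label{as:consist}
We have $\eta_q\to0$ along every infinite sequence of distinct branched nodes.
\end{assumption}

Assumption~\ref{as:select} follows from the first clause of \cite[Assumption~3]{FT}, by which a region that keeps determining $\LB^\star$ is eventually selected. Assumption~\ref{as:consist} is \cite[Assumption~4]{FT}.

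\begin{theorem}[Global convergence]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:consist} hold, and let every accepted model satisfy \eqref{eq:valid}.
\begin{enumerate}
\item[(i)] If the algorithm stops, then $f(x^\star)-f^\star\le\epsilon$.
\item[(ii)] If it does not stop, then $\LB^\star\to f^\star$ and $\UB^\star\to f^\star$.
\end{enumerate}
In particular, for every $\epsilon>0$ it returns an $\epsilon$-global minimizer after finitely many iterations.
\end{theorem}

\begin{proof}
(i) Fix a global minimizer $x^\circ$, with coupling part $s^\circ$. If a selected node $q$ has $s^\circ\in S^{(q)}$, then $x^\circ$ lies in a cell $C$ of $q$, and $\LB^{(q)}\le F_C(x^\circ)\le f^\star$ by Lemma~\ref{lem:residual}. As long as $\UB^\star>f^\star$, such a node is therefore branched, and it passes $s^\circ$ and a label at most $f^\star$ to a child. By induction from the root,
\begin{equation}\label{eq:invariant}
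\min\{\LB^\star,\UB^\star\}\le f^\star
\end{equation}
after every iteration. Together with the stopping test, this gives (i).

(ii) In an infinite run, $\UB^\star$ decreases to a limit $U$, and $\LB^\star<\UB^\star$ throughout. By \eqref{eq:invariant},
\[
\LB^\star\le f^\star\le U.
\]
Both limits therefore follow if, for each $c<U$, we eventually have $\LB^\star\ge c$.

At a branched node $q$, let $C$ and $x\in C$ attain the minimum in \eqref{eq:lb}, and let $\hat x$ be a candidate in the same cell. Since $U\le f(\hat x)$,
\begin{equation}\label{eq:key}
U-\LB^{(q)}\ \le\ f(\hat x)-F_C(x)\ \le\ f(\hat x)-f(x)+K\eta_q.
\end{equation}
Let $q$ run through all branched nodes. Each level has finitely many nodes, so $\|\hat x-x\|\to0$ by \eqref{eq:diam}. By the uniform continuity of $f$ and Assumption~\ref{as:consist}, the right side of \eqref{eq:key} tends to zero.

Hence only finitely many nodes ever receive a label below $c$. After some iteration, none of them enters or leaves the active list. If any were still active, the one with the least label would determine $\LB^\star$ forever, contrary to Assumption~\ref{as:select}. Thus $\LB^\star\ge c$ from then on.
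\end{proof}

\begin{remark}[Other branching rules]
Longest-edge bisection may be replaced by any finite subdivision rule under which $\operatorname{diam}S^{(q)}\to0$ along infinite branches, as in \cite[Assumption~2]{FT}. For each $\delta>0$, the nodes with $\operatorname{diam}S^{(q)}\ge\delta$ then form a subtree with no infinite branch, which is finite by K\H{o}nig's lemma. So $\|\hat x-x\|\to0$ still holds.
\end{remark}

\begin{remark}[Nonvanishing model error]
Evaluation at a fitting point gives $\eta_q\ge\omega h\ge\omega h_X$. Since $h_X$ is measured in rescaled coordinates, Assumption~\ref{as:consist} cannot hold in an infinite run with a fixed $\omega$ and a fixed number of points per private grid. Suppose instead that $\limsup\eta_q\le\bar\eta$. The argument for (ii) then applies to every $c<U-K\bar\eta$. The algorithm thus stops, with an $\epsilon$-global minimizer, whenever $\epsilon>K\bar\eta$.
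\end{remark}

\section{An Example}\label{sec:example}

Assumption~\ref{as:consist}, like its counterpart in~\cite{FT}, concerns all sequences of branched nodes. The theorem would be false if it concerned only nested ones.

Take $K=2$, $S=X_1=X_2=[0,1]$ and $f_1=f_2=0$, with fitted models $m=0$. Then $\Braw=0$ and $H$ can be taken arbitrarily small, so any $\omega>0$ satisfies \eqref{eq:valid}. On each level $\nu\ge2$, mark the second interval from the left, $[2^{1-\nu},2^{2-\nu}]$. Choose $\omega$ so that $\omega h=1$ at marked nodes and $\omega h=1/\nu$ at all others. A branch contains at most one marked node, so $\eta_q=\omega h\to0$ along every branch.

Process the tree level by level, from left to right. Since $\LB^{(q)}=-2\eta_q<0=\UB^\star$, every selected node is branched, and no node waits forever. The children of a marked node are third and fourth on their level, so they are still active when the next marked node is branched. Consequently $\LB^\star$ stays at $-2$, and the algorithm never stops if $\epsilon<2$.

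\section{Conclusion}\label{sec:conclusion}

The convergence of the two-level method rests on two comparisons. Evaluating the models at a global minimizer gives the optimality certificate. Comparing the model minimizer with a candidate in the same cell shows that only finitely many labels lie a given distance below the limiting incumbent value, and the selection rule eventually removes them. As in~\cite{FT}, the validity condition and the control of the model error remain hypotheses.

\appendix

\section{Proof of Theorem~\ref{thm:prob}}\label{app:prob}

\begin{proof}
Suppose that $\mathcal G$ occurs and $H\le\bar H$. Then $\Lambda\le\rho\Braw+\omega h/h_\omega$. Since $t(z)\le h$, Lemma~\ref{lem:residual} gives $\flb_{k,r}(z)\le f_k(z)$ whenever $t(z)\le h_\omega$.

As in~\cite{FT}, divide the rescaled coupling box into $J^d$ equal cubes. If the coupling part of $z$ shares a cube with a sample, then $t(z)^2\le d/J^2+h_X^2\le h_\omega^2$. Failure at any point therefore requires an empty cube. Each cube is empty with probability at most $(1-J^{-d})^{N_s}$, and a union bound completes the proof.
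\end{proof}

\begin{thebibliography}{10}

\bibitem{FT}
Fasiku, D., Tang, W.: A decomposition-based data-driven branch-and-bound approach for black-box global optimization. arXiv:2610.20539 (2026)

\bibitem{ZB}
Zhai, J., Boukouvala, F.: Data-driven spatial branch-and-bound algorithms for box-constrained simulation-based optimization. J. Glob. Optim. \textbf{82}, 21--50 (2022)

\bibitem{HT}
Horst, R., Tuy, H.: Global Optimization: Deterministic Approaches, 3rd edn. Springer, Berlin (1996)

\bibitem{MR}
Moore, R.E., Ratschek, H.: Inclusion functions and global optimization II. Math. Program. \textbf{41}, 341--356 (1988)

\bibitem{BBB}
Balakrishnan, V., Boyd, S., Balemi, S.: Branch and bound algorithm for computing the minimum stability degree of parameter-dependent linear systems. Int. J. Robust Nonlinear Control \textbf{1}, 295--317 (1991)

\bibitem{Dym}
Dym, N.: Quasi branch and bound for smooth global optimization. arXiv:2005.13728 (2020)

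\bibitem{GEAR}
Zhou, D., Chen, H., Zhong, X., Hanasusanto, G.A., Zhang, H.: GEAR: A GPU-accelerated global solver for bounded continuous nonlinear programs via linear bound propagation. arXiv:2611.10487 (2026)

\bibitem{HNR}
Hart, P.E., Nilsson, N.J., Raphael, B.: A formal basis for the heuristic determination of minimum cost paths. IEEE Trans. Syst. Sci. Cybern. \textbf{4}, 100--107 (1968)

\bibitem{Munos}
Munos, R.: Optimistic optimization of a deterministic function without the knowledge of its smoothness. In: Advances in Neural Information Processing Systems 24 (2011)

\bibitem{DK}
Dym, N., Kovalsky, S.Z.: Linearly converging quasi branch and bound algorithms for global rigid registration. arXiv:1904.02204 (2019)

\end{thebibliography}

\end{document}
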